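\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\mt}[1]{\mathbf{#1}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}
\title{\Large\bf Zero-Padded and Nearly Unitary Transforms Attain\\ the Least Tubal Rank of a Gaussian Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much tubal rank is lost by requiring the transform in the tensor singular value decomposition (SVD) to preserve norms. For almost every $n\times n\times m$ tensor with $m\le n^2$, no invertible transform gives a tubal rank below $n-\lfloor\sqrt{m-1}\rfloor$, and no unitary transform gives one below $n-\sqrt{(m-1)/2}$. We prove that, for a complex Gaussian tensor, a unitary transform attains the first value with high probability once the tubes are padded with zeros. Without padding, the same value is attained by a vanishing perturbation, in spectral norm, of any prescribed unitary matrix. Both results hold for all $2\le m\le n^{2-\eta}$, where $\eta>0$ is arbitrary, and the first one is false for $\eta=0$. As a consequence, we determine the exact Schmidt number of a random bipartite mixed state of rank at most $n^{2-\eta}$.
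\end{abstract}

\section{Introduction}

The tensor SVD of Kilmer and Martin \cite{KM} applies the discrete Fourier transform to the tubes of a third-order tensor and then factorizes each frontal slice. The largest rank of a transformed slice is the tubal rank. Kernfeld et al.\ \cite{KKA} extended this construction to all invertible transforms. Song et al.\ \cite{SNZ} based robust tensor completion on unitary transforms, on the grounds that a well chosen unitary matrix can give a smaller tubal rank than the Fourier matrix. Unitarity is used throughout their work. It preserves the inner product, so the convex envelope of the rank and the proximal mapping can be computed slice by slice.

Many ways of choosing the transform have been proposed since. Kong et al.\ \cite{KLL} and Newman and Keegan \cite{NK} learned an orthogonal matrix from the data. Jiang et al.\ \cite{JNZH} used a redundant tight frame, which amounts to padding the tubes with zeros before applying a unitary matrix. Song et al.\ \cite{SNZ2} related the sample size in tensor completion to the transformed multi-rank. When the transform is only required to be invertible, finding the best one is the low-rank basis problem of Nakatsukasa et al.\ \cite{NSU}. These works leave aside a basic comparison. \emph{Can a norm-preserving transform make the tubal rank as small as an arbitrary linear transform can?}

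The closest results come from quantum information, where the least tubal rank under tight frames appears as the Schmidt number \cite{TH} of a mixed state. Chen \cite{Chen} gave lower bounds on this number for generic states of low rank. Cubitt et al.\ \cite{CMW} and Walgate and Scott \cite{WS} determined when a subspace of matrices can avoid, and generically does avoid, a given rank. This gives the lower bound $n-\lfloor\sqrt{m-1}\rfloor$ for a generic state of rank $m$ on $\C^n\otimes\C^n$. Aubrun et al.\ \cite{ASY} studied when a random state is separable, and Huber et al.\ \cite{HLLM} studied the typical Schmidt number of states with positive partial transpose. To our knowledge, no matching upper bound was known. Dimension theory supplies low-rank combinations of the slices, but it does not say whether their coefficient vectors can form a tight frame.

We answer the question for Gaussian tensors of size $n\times n\times m$ with $m\le n^{2-\eta}$. There are three contributions.
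(i) After zero padding to length $m^2$, some unitary transform attains the least tubal rank among all linear transforms. When $m-1$ is a square, no shorter padding suffices.
(ii) Without padding, the same rank is attained by a transform close to any prescribed unitary matrix, such as the Fourier matrix.
(iii) The lower bound above is the exact Schmidt number of a random state.
All three follow from an equidistribution theorem for the low-rank combinations of the slices.

Section 2 defines the transforms and records what a dimension count gives. Section 3 states the main results, Section 4 contains two applications, and Section 5 concludes. The proofs of Lemma \ref{count} and Theorem \ref{main} are in the Appendix.

\subsection{Notation and Preliminaries}

Calligraphic letters stand for tensors and boldface capitals for matrices. We consider $\A\in\C^{n\times n\times m}$ with frontal slices $\A^{(1)},\dots,\A^{(m)}$, and write
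\[
\A(x)=\sum_{j=1}^m x_j\A^{(j)}\quad(x\in\C^m),\qquad k=\lfloor\sqrt{m-1}\rfloor .
\]
We assume $2\le m\le n^2$, so that $k^2<m\le(k+1)^2\le4k^2$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

A matrix or tensor is \emph{Gaussian} if its entries are independent with density $\pi^{-1}e^{-|z|^2}$ on $\C$. If $\A$ is Gaussian, then its values at orthonormal vectors are independent Gaussian matrices. The Wishart law $W_r(d)$ is the law of $\mt G\mt G^H$ for an $r\times d$ Gaussian matrix $\mt G$. For $d\ge r$, its density is proportional to $(\det\mt S)^{d-r}e^{-\tr\mt S}$, and its ordered eigenvalues have density
\begin{equation}\label{lue}
\Big(\prod_{j=0}^{r-1}j!\,(j+d-r)!\Big)^{-1}\prod_{i<j}(\lambda_j-\lambda_i)^2\prod_i\lambda_i^{d-r}e^{-\lambda_i}.
\end{equation}
For $d=r$, the least eigenvalue is exponentially distributed with mean $1/r$; see \cite{Ed,Fo}.

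\section{Transformed Tensor SVD with Zero Padding}

\begin{definition}
Let $\bP\in\C^{N\times m}$ have rows $\phi_1^T,\dots,\phi_N^T$. The transformed tensor $\bP[\A]$ has frontal slices $\A(\phi_1),\dots,\A(\phi_N)$, and the tubal rank of $\A$ with respect to $\bP$ is
\[
\rank_{\bP}(\A)=\max_i\rank\A(\phi_i).
\]
\end{definition}

For a square unitary $\bP$, this is the number of nonzero singular tubes in the transformed tensor SVD of \cite{SNZ}.

\begin{definition}
For $N\ge m$, the padded tensor $\A_N\in\C^{n\times n\times N}$ is obtained by appending $N-m$ zero frontal slices to $\A$. A matrix $\bP\in\C^{N\times m}$ is a tight frame if $\bP^H\bP=\mt I$.
\end{definition}

The first $m$ columns of an $N\times N$ unitary matrix $\mt U$ form a tight frame $\bP$, and $\mt U[\A_N]=\bP[\A]$. Every tight frame arises in this way. Hence the tensor product, the SVD and the tubal nuclear norm of \cite{SNZ} are available for tight frames by working with $\A_N$.

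The following lemma collects the lower bounds. Part (i) is known \cite{CMW,WS}. Part (ii) is a parameter count of the kind used by Chen and Djokovi\'c \cite{CD} for separable states.

\begin{lemma}\label{count}
Almost every $\A\in\C^{n\times n\times m}$ has the following properties.
\begin{enumerate}
\item[(i)] $\rank_{\bP}(\A)\ge n-k$ for every nonzero $\bP$.
\item[(ii)] If a tight frame $\bP\in\C^{N\times m}$ satisfies $\rank_{\bP}(\A)\le n-d$ for an integer $d\ge1$, then
\begin{equation}\label{length}
N\,\big(2(m-d^2)-1\big)\ge m^2 .
\end{equation}
\end{enumerate}
\end{lemma}

Appendix A gives the proof. For $N=m$, inequality (\ref{length}) reads $d\le\sqrt{(m-1)/2}$. Thus, for large $m$, a square unitary transform falls short of the reduction $k$ by a factor of at least $\sqrt2-o(1)$.

\section{Least Tubal Rank by Padded and Nearly Unitary Transforms}

Our main theorem shows that either of two relaxations removes this loss completely.

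\begin{theorem}\label{main}
For every $\eta\in(0,1]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le m\le n^{2-\eta}$, let $\A\in\C^{n\times n\times m}$ be Gaussian, and let $\bP_0\in\C^{m\times m}$ be a fixed unitary matrix. Then, with probability at least $1-n^{-c}$, both of the following hold.
\begin{enumerate}
\item[(i)] There is a unitary matrix $\mt U$ of order $m^2$ such that
\[
\rank_{\mt U}(\A_{m^2})=n-\lfloor\sqrt{m-1}\rfloor .
\]
\item[(ii)] There is a matrix $\bP\in\C^{m\times m}$ such that
\[
\|\bP-\bP_0\|\le n^{-\eta/20}\qquad\text{and}\qquad\rank_{\bP}(\A)=n-\lfloor\sqrt{m-1}\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Long padding is necessary in (i). If $m=k^2+1$, then (\ref{length}) with $d=k$ gives $N\ge m^2$, so the length in Theorem \ref{main} is exactly optimal. For every $m$ it gives $N\ge m^2/(4k+1)$.
\end{remark}

\begin{remark}
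Part (i) does not hold for almost every tensor. Every tight frame has a nonzero row $\phi^T$ whose first entry has modulus at least $\|\phi\|/\sqrt m$. If $\A$ is close enough to the tensor with slices $\mt I,\mt 0,\dots,\mt 0$, then $\A(\phi)$ is invertible. On this open set, every tight frame gives tubal rank $n$.
\end{remark}

The rows of the desired transforms must lie in the cone
\[
Y(\A)=\{y\in\C^m:\ \rank\A(y)\le n-k\}.
\]
When $m=k^2+1$, this cone consists of finitely many lines. The next result shows that, with suitable nonnegative weights, it still imitates the uniform probability measure $\sigma_0$ on the unit sphere of $\C^m$, even inside small caps.

\begin{proposition}\label{equi}
Under the assumptions of Theorem \ref{main}, there is a measurable function $w(\A,x)\ge0$ of $\A$ and a unit vector $x$ such that:
\begin{enumerate}
\item[(a)] $w(\A,x)=0$ unless $x$ is within distance $n^{-100}$ of $Y(\A)$;
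\item[(b)] for every probability measure $\sigma\le n^{\eta(m-1)/8}\sigma_0$ and every measurable $h$ with $|h|\le1$,
\[
\E\,\Big|\int h(x)\big(w(\A,x)-1\big)\,d\sigma(x)\Big|\le m^{-6}n^{-c}.
\]
\end{enumerate}
\end{proposition}

The weight is obtained from a measure on matrices of rank $n-k$ that is almost indistinguishable from the Gaussian measure after a little noise is added. We set the $k$ smallest singular values of a Gaussian matrix to zero, and move nearby singular values so as to restore the first few even power sums. An identity for determinants of Laguerre polynomials then controls the moments of all degrees at once. Hiding a distribution in one direction by matching its moments, and estimating correlations by a Hermite expansion, is an idea of Diakonikolas et al.\ \cite{DKS}. The determinant identity is a finite form of the vertex operator formalism for Schur functions; see \cite{Ok}. Appendix B contains the details.

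\section{Applications}

\subsection{Cubic Tensors}

Table \ref{tab} compares the classes of transforms for $m=n$. Its last three rows follow from Theorem \ref{main} with $\eta=1$ and Lemma \ref{count}. The data-dependent transform of \cite{SNZ} is computed from the SVD of the $m\times n^2$ unfolding of $\A$. For Gaussian data, each of the resulting slices spans a uniformly distributed line in $\C^{n\times n}$, and is therefore invertible almost surely.

\begin{table}[h]
\centering
\caption{Tubal rank of an $n\times n\times n$ Gaussian tensor, with probability tending to one.}\label{tab}
\medskip
\begin{tabular}{|l|c|}\hline
Transform & Tubal rank\\ \hline\hline
Fourier, wavelet, or the data-dependent transform of \cite{SNZ} & $n$\\
Best unitary & at least $n-\sqrt{(n-1)/2}$\\
Best unitary after padding to length $n^2$ & $n-\lfloor\sqrt{n-1}\rfloor$\\
Best within $n^{-1/20}$ of the unitary Fourier matrix & $n-\lfloor\sqrt{n-1}\rfloor$\\
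Best invertible & $n-\lfloor\sqrt{n-1}\rfloor$\\ \hline
\end{tabular}
\end{table}

\subsection{Random Mixed States}

The Schmidt number of a positive semidefinite operator $\varrho$ on $\C^n\otimes\C^n$ is the least $r$ for which $\varrho=\sum_{i=1}^N\operatorname{vec}(\mt M_i)\operatorname{vec}(\mt M_i)^H$ with all $\rank\mt M_i\le r$ \cite{TH}. The random induced state of rank $m$ is, up to normalization,
\[
\varrho=\sum_{j=1}^m\operatorname{vec}(\A^{(j)})\operatorname{vec}(\A^{(j)})^H
\]
with $\A$ Gaussian. Its decompositions are exactly those with $\mt M_i=\A(\phi_i)$ for a tight frame $\bP$ \cite{HJW}. Theorem \ref{main} and Lemma \ref{count} therefore give the following.

\begin{corollary}
Let $2\le m\le n^{2-\eta}$ and $n\ge n_0$. With probability at least $1-n^{-c}$, the random induced state of rank $m$ has Schmidt number exactly $n-\lfloor\sqrt{m-1}\rfloor$. If $m-1$ is a square, the shortest decomposition attaining this value then has exactly $m^2$ terms.
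\end{corollary}

\begin{remark}
The exponent $2-\eta$ in Theorem \ref{main}(i) cannot be replaced by $2$. For $m=(n-1)^2+1$, the formula would give Schmidt number one, that is, separability. However, for some constant $c'>0$, the random induced state is entangled with probability tending to one whenever $m\le c'n^3$ \cite{ASY}.
\end{remark}

\section{Concluding Remarks}

For a Gaussian tensor with $m\le n^{2-\eta}$, tubal rank is lost only when the transform is required to be both square and exactly unitary. The results concern existence, for complex tensors with square slices. They do not give an efficient algorithm or a recovery guarantee. It remains open whether Theorem \ref{main}(i) holds for $m$ up to a small constant times $n^2$, and whether (\ref{length}) gives the shortest padding when $m-1$ is not a square.

\section*{Appendix A. Proof of Lemma \ref{count}}

Fix $1\le d\le n$ and put $Y_d(\A)=\{y\ne0:\rank\A(y)\le n-d\}$. The matrices of rank at most $n-d$ have complex codimension $d^2$, and $\A\mapsto\A(y)$ is surjective for $y\neq0$. Hence the pairs $(\A,y)$ with $y\in Y_d(\A)$ form a variety of dimension $n^2m+m-d^2$. For almost every $\A$, the fibre $Y_d(\A)$ is therefore empty or has dimension at most $m-d^2$. It is invariant under scaling, so it is empty if $d^2\ge m$. The choice $d=k+1$ proves (i).

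Now let $d^2<m$, and suppose that (\ref{length}) fails. Since $yy^H$ does not depend on the phase of $y$, the semialgebraic set
\[
S(\A)=\Big\{\sum_{i=1}^Ny_iy_i^H:\ y_i\in Y_d(\A)\cup\{0\}\Big\}
\]
has real dimension at most $N(2(m-d^2)-1)<m^2$ for almost every $\A$. It is then a null set of Hermitian matrices. A tight frame as in (ii) exists if and only if $\mt I\in S(\A)$.

For invertible $\mt T$, define $\A_{\mt T}(x)=\A(\mt Tx)$. Then $\mt I\in S(\A_{\mt T})$ if and only if $\mt T\mt T^H\in S(\A)$, which fails for almost every pair $(\A,\mt T)$. By Fubini's theorem, for some invertible $\mt T$ it fails for almost every $\A$. Since $\A\mapsto\A_{\mt T}$ is a linear isomorphism, $\mt I\notin S(\A)$ for almost every $\A$. A union over the countably many pairs $(d,N)$ proves (ii). \qed

\section*{Appendix B. Proof of Theorem \ref{main}}

We first set up an orthogonal expansion and prove two estimates for it. We then construct the measure on low-rank matrices, prove Proposition \ref{equi}, and deduce the theorem.

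\subsection*{Gaussian Smoothing}

Let $\gamma$ be the Gaussian measure on $\C^{n\times n}$. The \emph{spectrum} of a matrix means the list of its squared singular values. A function or measure is \emph{invariant} if it is unchanged by left and right unitary multiplication. An invariant measure is determined by the law of its spectrum.

Let $L_0,L_1,\dots$ be the Laguerre polynomials, which are orthonormal for $e^{-u}du$ on $[0,\infty)$. For a set $I$ of $n$ nonnegative integers, put
\[
I_0=\{0,\dots,n-1\},\qquad d(I)=\sum_{l\in I}l-\binom n2,\qquad
\Psi_I(\lambda)=\frac{\det(L_l(\lambda_j))_{l\in I,\,j\le n}}{\det(L_l(\lambda_j))_{l\in I_0,\,j\le n}} .
\]
By (\ref{lue}), the $\Psi_I$ form an orthonormal basis of the invariant functions in $L^2(\gamma)$. Each $\Psi_I$ is a symmetric polynomial of degree $d(I)$ whose leading part is a nonzero multiple of a Schur polynomial. Hence those with $d(I)<d$ span the symmetric polynomials of degree less than $d$.

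As a polynomial in the real and imaginary parts of the matrix entries, $\Psi_I$ has degree $2d(I)$. It is orthogonal to the invariant polynomials of lower degree, and so, by averaging, to all polynomials of lower degree. Thus it is a combination of Hermite polynomials of degree $2d(I)$. For Gaussian $\mt G$ and $0\le\rho\le1$, it follows that
\begin{equation}\label{mehler}
\E\,\Psi_I\big(\rho\mt M+\sqrt{1-\rho^2}\,\mt G\big)=\rho^{2d(I)}\Psi_I(\mt M).
\end{equation}

For a finite measure $\nu$ and $0\le\rho<1$, let $P_\rho\nu$ be the density, relative to $\gamma$, of the image of $\nu\times\gamma$ under $(\mt M,\mt G)\mapsto\rho\mt M+\sqrt{1-\rho^2}\,\mt G$. Suppose that $\nu$ is invariant with finite moments, and let $\hat\nu(I)=\int\Psi_I\,d\nu$. For $t=\rho^4$, define
\[
K_\nu(t)=\|P_\rho\nu\|_{L^2(\gamma)}^2,\qquad
V_\nu(t)=(\hat\nu(I_0)-1)^2+\sum_{I\ne I_0}t^{d(I)}\hat\nu(I)^2 .
\]
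If $K_\nu(t)$ is finite, it equals $\sum_It^{d(I)}\hat\nu(I)^2$ by (\ref{mehler}). In particular, $V_\nu\le K_\nu$ when $\nu$ has mass at least $1/2$. Also, $\nu\le b\nu'$ implies $K_\nu\le b^2K_{\nu'}$.

\subsection*{Useful Lemmas}

Let $\nu_0$ be the invariant probability measure whose spectrum consists of $k$ zeros and the eigenvalues of a $W_{n-k}(n+k)$ matrix.

\begin{lemma}\label{ref}
If $n\ge6k$ and $0\le t<1$, then
\[
K_{\nu_0}(t)\le\Big(2+\frac{6k}{n(1-t)}\Big)^{k^2}.
\]
\end{lemma}

\begin{proof}
Split a Gaussian matrix into its first $n-k$ rows $\mt B$ and its last $k$ rows $\mt R$. Let $\mt V$ and $\mt V_1$ be uniformly chosen orthonormal bases of $\ker\mt B$ and its orthogonal complement. Let $\mu$ be the law of the matrix with row blocks $\mt B$ and $\mt R(\mt I-\mt V\mt V^H)$.

The nonzero singular values of this matrix are those of the $n\times(n-k)$ matrix $\mt X$ with row blocks $\mt B\mt V_1$ and $\mt R\mt V_1$. By (\ref{lue}), the density of $\mt X$ relative to the Gaussian law is proportional to $|\det(\mt B\mt V_1)|^{2k}$. This is $\det(\mt X^H\mt X)^k$ times a function of the isometric polar factor of $\mt X$. Under the Gaussian law, that factor is independent of $\mt X^H\mt X$. Hence $\mt X^H\mt X$ has law $W_{n-k}(n+k)$. So $\nu_0$ is the average of $\mu$ over unitary multiplications, and $K_{\nu_0}(t)\le\|P_\rho\mu\|^2_{L^2(\gamma)}$.

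As $u\to\infty$, the measures $g_u\gamma$ with $g_u=(1+u)^{k^2}\exp(-u\|\mt R\mt V\|_F^2)$ converge weakly to $\mu$. Therefore $P_\rho(g_u\gamma)\to P_\rho\mu$ pointwise. Put $\alpha=\sqrt t$ and $\beta=\sqrt{1-t}$, and let
\[
(\mt B',\mt R')=\alpha(\mt B,\mt R)+\beta(\tilde{\mt B},\tilde{\mt R}),
\]
where the last pair is an independent copy. Then $\|P_\rho(g_u\gamma)\|^2_{L^2(\gamma)}=\E\,g_u(\mt B,\mt R)g_u(\mt B',\mt R')$. Let $\mt V'$ be an orthonormal basis of $\ker\mt B'$ and $\mt C=\mt V^H\mt V'$. Integration over the $k$ independent pairs of rows of $\mt R,\mt R'$ gives the conditional expectation
\[
\det\Big(\mt I-\frac{u^2\alpha^2}{(1+u)^2}\,\mt C^H\mt C\Big)^{-k}.
\]
By Fatou's lemma, $K_{\nu_0}(t)\le\E\det(\mt I-\mt C^H\mt C)^{-k}$.

The matrix $\mt G=\tilde{\mt B}\mt V$ is Gaussian and independent of the almost surely invertible matrix $\mt M=\mt B'\mt V_1$. With $\mt Z=\beta\mt M^{-1}\mt G$, we may take $\mt V'=(\mt V-\mt V_1\mt Z)(\mt I+\mt Z^H\mt Z)^{-1/2}$. Thus
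\[
\det(\mt I-\mt C^H\mt C)^{-1}=\det\big(\mt I+(\mt Z^H\mt Z)^{-1}\big).
\]
In the identity $\mt B'\mt B'^H=\mt M\mt M^H+\beta^2\mt G\mt G^H$, replace $\mt G$ by an independent copy. This produces a matrix $\mt\Sigma\succeq\mt M\mt M^H$ that has law $W_{n-k}(n)$ and is independent of $\mt G$.

Write $\mt G=\mt O\mt S_1^{1/2}$ in polar form and put $\mt S_2=(\mt O^H\mt\Sigma^{-1}\mt O)^{-1}$. Then $\mt S_1$ has law $W_k(n-k)$. Given $\mt G$, the matrix $\mt S_2$ is a Schur complement of $\mt\Sigma$. It is the Gram matrix of $k$ Gaussian vectors in $\C^n$ projected orthogonally to $n-2k$ others. So $\mt S_2$ has law $W_k(2k)$ and is independent of $\mt S_1$. Since $\mt Z^H\mt Z\succeq\beta^2\mt S_1^{1/2}\mt S_2^{-1}\mt S_1^{1/2}$, we obtain
\[
K_{\nu_0}(t)\le\E\,\frac{\det(\mt S_1+\beta^{-2}\mt S_2)^k}{(\det\mt S_1)^k}
\le(n-3k)^{-k^2}\,\E\Big(\frac{\tr\mt S_1'+\beta^{-2}\tr\mt S_2}{k}\Big)^{k^2},
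\]
where $\mt S_1'$ has law $W_k(n-2k)$. In the second step we absorbed $(\det\mt S_1)^{-k}$ into the Wishart density, which gives the factor $\prod_{i=0}^{k-1}\Gamma(n-2k-i)/\Gamma(n-k-i)$, and used the arithmetic-geometric mean inequality.

The two traces are Gamma variables of shapes $k(n-2k)$ and $2k^2$. A Gamma variable of shape $b$ has $L^{k^2}$ norm at most $b+k^2$. Minkowski's inequality now gives the bound $\big((n+3k\beta^{-2})/(n-3k)\big)^{k^2}$, which implies the lemma.
\end{proof}

Write $p_j(\lambda)=\sum_i\lambda_i^j$. The next lemma shows that a change of spectrum is invisible after smoothing if it nearly preserves these sums.

\begin{lemma}\label{compare}
Let $\lambda$ be the spectrum of an $n\times n$ Gaussian matrix, and let $\G$ be an event determined by $\lambda$. Let $a=a(\lambda)\in[0,\infty)^n$ be measurable, with $|p_j(a)-p_j(\lambda)|\le b_j$ on $\G$ for all $j\ge1$. Let $\nu$ be the invariant measure whose spectrum has law $\PP(\G\cap\{a\in\cdot\,\})$. If $8/n\le\delta<1$, then
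\[
V_\nu(1-\delta)^{1/2}\le\PP(\G^c)^{1/2}+\exp\Big(n\sum_{j\ge1}b_j\Big(\frac{256}{n\delta^3}\Big)^j\Big)-1 .
\]
\end{lemma}

\begin{proof}
Fix $\ell\ge n$ and work with polynomials of degree less than $\ell$. Let $(DP)(u)=(P(u)-P(0))/u$, and write $DL_l=\sum_{i<l}\mt D_{li}L_i$. The generating function $\sum_lL_l(u)v^l=(1-v)^{-1}e^{-uv/(1-v)}$ and Frullani's integral give
\[
\sum_{l,i\ge0}v^lz^i\int_0^\infty (DL_l)L_i\,e^{-u}du=\frac{\log(1-v)-\log(1-vz)}{(1-v)(1-z)} .
\]
Hence $\mt D_{li}=-\sum_{j=i+1}^l1/j$ for $i<l$.

For $a\in\R^n$ let
\[
H_a(z)=\prod_i(1-a_iz)^{-1}=\exp\Big(\sum_{j\ge1}p_j(a)z^j/j\Big).
\]
The coefficient of $u^i$ in $H_a(D)u^l$ is the complete symmetric polynomial $h_{l-i}(a)$. The Jacobi--Trudi identity \cite[I.3]{Mac} states that
\[
\frac{\det(a_j^l)_{l\in I,\,j\le n}}{\det(a_j^l)_{l\in I_0,\,j\le n}}=\det(h_{l-i}(a))_{l\in I,\,i\in I_0}.
\]
Let $\mt F$ be the $\ell\times n$ matrix whose $(l,i)$ entry is the coefficient of $u^i$ in $L_l$. By multilinearity, $\Psi_I(a)$ is the minor of $H_a(\mt D)\mt F$ with row set $I$, up to a factor that depends only on $n$.

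We next introduce weights. Put $\tau=e^{-\delta/4}$ and $r=\lfloor\delta n/8\rfloor$, and set
\[
\omega_l=\tau^l\prod_{j=1}^l\min(1,j/r),\qquad\omega_I=\prod_{l\in I}\omega_l\Big/\prod_{l\in I_0}\omega_l .
\]
Then $\omega_I$ equals $\tau^{d(I)}$ times one factor $\prod_{j=i+1}^r(j/r)$ for each $i\in I_0\setminus I$ with $i<r$. Such a factor is at least $r!/r^r\ge e^{-r}\ge\tau^{n-i}$. Since $\sum_{i\in I_0\setminus I}(n-i)\le d(I)$, we have
\begin{equation}\label{weights}
(1-\delta)^{d(I)}\le\tau^{4d(I)}\le\omega_I^2\le1 .
\end{equation}
The entries $\tilde{\mt D}_{li}=\omega_l\mt D_{li}/\omega_i$ are at most $(l-i)\tau^{l-i}/r$ in modulus, because $|\mt D_{li}|\le(l-i)/(i+1)$ and $\omega_l/\omega_i\le\tau^{l-i}(i+1)/r$. Summing over the subdiagonals gives
\[
\|\tilde{\mt D}\|\le\frac{\tau}{r(1-\tau)^2}\le\frac{256}{n\delta^3}.
\]

Consider the vector $\Omega(a)=(\omega_I\Psi_I(a))_{I\subset\{0,\dots,\ell-1\}}$ in $\bigwedge^n\R^\ell$. It is a constant multiple of the wedge product of the columns of $H_a(\tilde{\mt D})\operatorname{diag}(\omega_l)\mt F$. Let $\mathfrak D_j$ be the operator on $\bigwedge^n\R^\ell$ that applies $\tilde{\mt D}^j$ to each of the $n$ factors in turn and adds the results. Then $\|\mathfrak D_j\|\le n\|\tilde{\mt D}\|^j$, and the exponential formula for $H_a$ gives
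\begin{equation}\label{shift}
\Omega(a)=\exp\Big(\sum_{j<\ell}\frac{p_j(a)-p_j(\lambda)}{j}\,\mathfrak D_j\Big)\Omega(\lambda).
\end{equation}

By orthonormality, $\E\,\Omega(\lambda)$ is the coordinate vector $e_{I_0}$. By Bessel's inequality and (\ref{weights}),
\begin{equation}\label{bessel}
\|\E\,g(\lambda)\Omega(\lambda)\|\le(\E\,g(\lambda)^2)^{1/2}
\end{equation}
for every real function $g$. Expand the exponential in (\ref{shift}). Each term is a deterministic product of operators $\mathfrak D_j$, multiplied by a product of the scalars $(p_j(a)-p_j(\lambda))/j$. Apply (\ref{bessel}) with $g$ equal to that scalar product times $1_\G$, and sum. This yields
\[
\big\|\E\,1_\G\big(\Omega(a)-\Omega(\lambda)\big)\big\|\le\exp\Big(n\sum_jb_j\|\tilde{\mt D}\|^j\Big)-1 .
\]
Also $\|\E\,1_\G\Omega(\lambda)-e_{I_0}\|\le\PP(\G^c)^{1/2}$ by (\ref{bessel}). The coordinates of $\E\,1_\G\Omega(a)$ are $\omega_I\hat\nu(I)$. The lemma follows from the triangle inequality and (\ref{weights}) on letting $\ell\to\infty$.
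\end{proof}

\subsection*{A Nearly Gaussian Measure on Low-Rank Matrices}

From now on $m\le n^{2-\eta}$, $n$ is large in terms of $\eta$, and $\delta=n^{-\eta/4}$. Note that $k/n\le n^{-\eta/2}$. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line.

\begin{lemma}\label{measure}
There is an invariant measure $\nu$ on matrices of rank $n-k$, with finite moments and mass in $[1/2,1]$, such that
\begin{enumerate}
\item[(a)] $V_\nu(1-\delta)\le n^{-30}+n^{-ck^2}$;
\item[(b)] $K_\nu(t)\le n^{\eta k^2/16}K_{\nu_0}(t)$ for $0\le t<1$;
\item[(c)] for every $u>0$, the matrices whose least nonzero singular value is below $u$ have $\nu$-measure at most $2nu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $J=\lceil90/\eta\rceil$ and $q=\lceil k\sqrt{\theta\log n}\,\rceil$, where $\theta=\theta(\eta)>0$ will be fixed in Step 2. Then $k/q\to0$ and $q/n\to0$. The constants in Steps 1 and 2 do not depend on $\theta$.

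\medskip\noindent\emph{Step 1: construction.}
Let $\lambda_1<\dots<\lambda_n$ be a Gaussian spectrum. By Szarek's estimate \cite[Theorem 1.2]{Sz}, there are absolute constants such that, for $j\le n/2$,
\[
\PP\big(c_1j^2/n\le\lambda_j\le C_1j^2/n\big)\ge1-C_2e^{-c_2j^2}.
\]
(The complex case also follows from the real one. By \cite{FR}, the complex spectrum has the law of the even-numbered points in the union of two independent real Gaussian spectra of sizes $n$ and $n+1$.) Let $\G$ be the event that these bounds hold for all $q\le j\le n/2$. Then $\PP(\G^c)\le Ce^{-c_2q^2}$.

Fix an integer $b\ge2$ with $c_1b^2\ge8C_1$, and put
\[
s=8C_1b^{2J}q^2/n,\qquad\xi_i=\lambda_i/s .
\]
On $\G$ we have $\xi_{k+1}\le1$, and $\xi_i\ge c(i/q)^2$ for all $q\le i\le n$. Hence
\begin{equation}\label{few}
\sum_{i=1}^n\min(1,1/\xi_i)\le Cq .
\end{equation}
Moreover, the index blocks $b^lq<i\le2b^lq$, $0\le l<J$, place at least $q$ of the $\xi_i$ in each of $J$ disjoint compact subintervals of $(0,1)$. These intervals depend only on $J$.

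For $v=(v_0,\dots,v_{J-1})\in\R^J$, define
\[
T_v(\xi)=\xi+\xi\,\max(1-\xi,0)\sum_{l=0}^{J-1}v_l\xi^l .
\]
Fix $r_0=r_0(J)>0$ so that $|T_v'-1|\le1/2$ almost everywhere whenever $\|v\|\le r_0$. Such a map $T_v$ is increasing, preserves $[0,1]$, and fixes every point of $[1,\infty)$. Consider the equations
\begin{equation}\label{match}
\frac1j\sum_{i>k}\big(T_v(\xi_i)^j-\xi_i^j\big)=\frac1j\sum_{i\le k}\xi_i^j,\qquad j=1,\dots,J .
\end{equation}
Their right sides are at most $k$. By (\ref{few}), the vector of left sides is $\mt Qv+O(q\|v\|^2)$, where $\mt Q$ is the symmetric matrix of the quadratic form
\[
v^T\mt Qv=\sum_{i>k}\xi_i\max(1-\xi_i,0)\Big(\sum_lv_l\xi_i^l\Big)^2 .
\]
Form $q$ disjoint $J$-tuples of the $\xi_i$, $i>k$, each with one point in every one of the $J$ intervals. Their Vandermonde matrices are uniformly invertible, so $\mt Q\succeq cq\,\mt I$. Since $k/q\to0$, Brouwer's fixed point theorem gives a solution of (\ref{match}) with $\|v\|\le Ck/q$.

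Let $\mathcal V=\{v\in e^{-q^2}\mathbb Z^J:\|v\|\le r_0\}$, so that $|\mathcal V|\le e^{Cq^2}$. Rounding the solution shows that some $v\in\mathcal V$ satisfies (\ref{match}) up to an error $Cqe^{-q^2}$. Take the first such $v$ in a fixed ordering of $\mathcal V$, and set
\[
a(\lambda)=\big(0,\dots,0,\ sT_v(\xi_{k+1}),\dots,sT_v(\xi_n)\big).
\]
Define $\nu$ from $a$ and $\G$ as in Lemma \ref{compare}. Its mass is $\PP(\G)\ge1/2$. The least nonzero entry of $a$ is at least $\lambda_1/2$, and $\lambda_1$ is exponential with mean $1/n$. This proves (c).

\medskip\noindent\emph{Step 2: proof of (b).}
Let $\pi_0$ be the density (\ref{lue}) with $r=n-k$ and $d=n+k$. In the density of $\lambda$, bound $(\lambda_j-\lambda_i)^2$ by $\lambda_j^2$ for $i\le k<j$, and integrate $\lambda_1,\dots,\lambda_k$ over $[0,s]$. It follows that the law of $(\lambda_{k+1},\dots,\lambda_n)$ restricted to $\G$ has density at most $\pi_0$ times
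\[
s^{k^2}\,\frac{\prod_{j=0}^{n-k-1}j!\,(j+2k)!}{\prod_{j=0}^{n-1}(j!)^2}
\le\frac{(2ns)^{k^2}}{\prod_{j=0}^{2k-1}j!}\le\Big(\frac{Cq^2}{k^2}\Big)^{k^2}\le e^{Cq^2}.
\]
Here we used $j!\ge(2k)^je^{-2k}$.

Now fix $v\in\mathcal V$ and apply $\lambda_i\mapsto sT_v(\xi_i)$ for $i>k$. For $i<j$, the quotient
\[
\frac{T_v(\xi_j)-T_v(\xi_i)}{\xi_j-\xi_i}
\]
equals $1$ unless $\xi_i<1$, and its logarithm is always at most $C\min(1,1/\xi_j)$ in modulus. By (\ref{few}), the logarithm of the Vandermonde factor of $\pi_0$ changes by at most $Cq^2$. At most $Cq$ points move. So the logarithms of $\prod\lambda_i^{2k}$ and $\prod e^{-\lambda_i}$ change by at most $Ckq$ and $Cqs$, and the logarithm of the Jacobian is at most $Cq$ in modulus. All these quantities are at most $Cq^2$.

The image measure therefore has density at most $e^{Cq^2}\pi_0$. Summing over $v\in\mathcal V$ gives $\nu\le e^{Cq^2}\nu_0$, and so $K_\nu\le e^{2Cq^2}K_{\nu_0}$. Since $q^2\le4\theta k^2\log n$, a sufficiently small $\theta$ gives (b).

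\medskip\noindent\emph{Step 3: proof of (a).}
The spectra $a$ and $\lambda$ differ in at most $Cq$ entries, all of which lie in $[0,s]$. Lemma \ref{compare} therefore applies with $b_j=Cqe^{-q^2}s^j$ for $j\le J$ and $b_j=Cqs^j$ for $j>J$. Moreover,
\[
\frac{256\,s}{n\delta^3}\le\frac{Cq^2}{n^2\delta^3}\le Cn^{-\eta/4}\log n\le n^{-\eta/5}.
\]
Since $n\delta^3\ge1$, the exponent in Lemma \ref{compare} is at most
\[
\frac{Cq^3e^{-q^2}}{n\delta^3}+Cn^2n^{-J\eta/5}\le e^{-q^2/2}+Cn^{-16}.
\]
Together with $\PP(\G^c)\le Ce^{-c_2q^2}$ and $q^2\ge\theta k^2\log n$, this proves (a).
\end{proof}

\subsection*{Proof of Proposition \ref{equi}}

Put $\kappa=n^{-100}$, $\varepsilon=\kappa^{22}$ and $\rho=(1-\varepsilon)^{1/4}$. Let $f=P_\rho\nu$, with $\nu$ from Lemma \ref{measure}. Define $w(\A,x)=f(\A(x))$ if $x$ is within distance $\kappa$ of $Y(\A)$, and $w(\A,x)=0$ otherwise. Property (a) holds by definition.

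\medskip\noindent\emph{Step 1: equidistribution of $f(\A(x))$.}
For unit vectors $x,x'$, put $\beta^2=1-|x^Hx'|^2$. Up to a phase, which does not affect $f$, the matrix $\A(x')$ equals $\sqrt{1-\beta^2}\,\A(x)+\beta\mt G$ with an independent Gaussian $\mt G$. By (\ref{mehler}),
\[
\E\big(f(\A(x))-1\big)\big(f(\A(x'))-1\big)=V_\nu(t),\qquad t=(1-\beta^2)(1-\varepsilon).
\]
This quantity is nonnegative, so
\begin{equation}\label{second}
\E\,\Big|\int h(x)\big(f(\A(x))-1\big)\,d\sigma(x)\Big|^2\le\iint V_\nu(t)\,d\sigma(x)\,d\sigma(x').
\end{equation}
Let $u=\max(\beta^2,\varepsilon)$, so that $1-t\ge u$. The pairs with $u>\delta$ contribute at most $V_\nu(1-\delta)$.

Divide the remaining pairs into $O(\log n)$ classes $v/2<u\le v$, where $v=\delta,\delta/2,\dots$. For fixed $x$, the set $\{x':\beta^2\le v\}$ has $\sigma_0$-measure $v^{m-1}$. The class indexed by $v$ thus has measure at most
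\[
(n^{\eta/8}v)^{m-1}\le(n^{\eta/8}v)^{k^2},
\]
where we used $k^2\le m-1$ and $n^{\eta/8}\delta\le1$. On this class, Lemmas \ref{ref} and \ref{measure}(b) and the inequality $k/n\le\delta$ give
\[
V_\nu(t)\le K_\nu(t)\le n^{\eta k^2/16}(16\delta/v)^{k^2}.
\]
Each class therefore contributes at most $(16n^{-\eta/16})^{k^2}$. By Lemma \ref{measure}(a), the right side of (\ref{second}) is at most $n^{-30}+n^{-ck^2}$. Since $m\le\min(n^2,4k^2)$, it is at most $m^{-12}n^{-c}$ for a smaller $c$.

\medskip\noindent\emph{Step 2: from approximate to exact rank.}
It remains to prove that, for each fixed unit vector $x$,
\begin{equation}\label{trunc}
\E\big(f(\A(x))-w(\A,x)\big)\le\kappa .
\end{equation}
Weight the law of $\A$ by $f(\A(x))$. Under this measure, of mass at most one,
\[
\A(x)=\rho\mt M+\mt E_0,\qquad\mt E_0=\sqrt{1-\rho^2}\,\mt G,
\]
where $\mt M$ is distributed according to $\nu$. The matrix $\mt G$ and the restriction of $\A$ to $x^\perp$ are Gaussian, and these three objects are independent. We must show that, outside a set of measure $\kappa$, the vector $x$ is within distance $\kappa$ of $Y(\A)$.

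Use the singular vectors of $\mt M$ as bases, and write matrices in blocks of sizes $n-k$ and $k$. Then $\rho\mt M=\operatorname{diag}(\mt M_{11},\mt 0)$. Given $\mt M$, the linear map $z\mapsto\A(z)_{22}$ from $x^\perp$ to $\C^{k\times k}$ has a Gaussian matrix of size $k^2\times(m-1)$. Outside a set of measure $n^5\kappa^2\le\kappa$, the following hold:
\begin{itemize}
\item $\|\mt M_{11}^{-1}\|\le1/\kappa$, by Lemma \ref{measure}(c);
\item the map $z\mapsto\A(z)_{22}$ has a right inverse $\mathcal R$ of norm at most $1/\kappa$, by the law of the least singular value of a $k^2\times k^2$ submatrix;
\item $\|\mt E_0\|_F\le\kappa^{10}$, and $\|\A(z)\|_F\le\|z\|/\kappa$ for all $z\in x^\perp$, by Markov's inequality.
\end{itemize}
For $z\in x^\perp$ with $\|z\|\le\kappa^8$, put $\mt E=\mt E_0+\A(z)$. Then $\|\mt E\|_F\le2\kappa^7$. The continuous map
\[
z\longmapsto\mathcal R\Big(\mt E_{21}(\mt M_{11}+\mt E_{11})^{-1}\mt E_{12}-(\mt E_0)_{22}\Big)
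\]
takes values of norm at most $(8\kappa^{13}+\kappa^{10})/\kappa\le\kappa^8$. By Brouwer's theorem it has a fixed point $z$. At this point, the Schur complement of the invertible block $\mt M_{11}+\mt E_{11}$ in $\A(x+z)$ vanishes. Hence $x+z\in Y(\A)$, which proves (\ref{trunc}).

Property (b) follows from Step 1, the Cauchy--Schwarz inequality and (\ref{trunc}), after decreasing $c$. \qed

\subsection*{Construction of the Transforms}

By Lemma \ref{count}(i), it suffices to find transforms all of whose rows lie in $Y(\A)$. We write $w(x)$ for $w(\A,x)$.

\medskip\noindent\emph{Proof of Theorem \ref{main}(i).}
Apply Proposition \ref{equi} with $\sigma=\sigma_0$ to the $m^4$ functions $h=x_{i_1}\bar x_{i_2}x_{i_3}\bar x_{i_4}$. Let $\Delta$ be the sum of the corresponding errors $|\int h(w-1)\,d\sigma_0|$. By Markov's inequality, $\Delta\le1/(10m^2)$ with probability at least $1-10n^{-c}$. Assume this. Since $\|x\|^4=1$, we then have $\int w\,d\sigma_0\in[1/2,2]$. In particular, $Y(\A)$ contains unit vectors.

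Suppose that $\mt I/m$ is not in the compact convex set
\[
\operatorname{conv}\{yy^H:\ y\in Y(\A),\ \|y\|=1\}.
\]
By separation, there is a traceless Hermitian matrix $\mt H$ with $\|\mt H\|_F=1$ such that $Q(y)=y^H\mt Hy\le0$ on $Y(\A)$. On the unit sphere we have $|Q|\le1$, and $Q(x)\le3n^{-100}$ wherever $w(x)>0$. Hence
\[
\int(Q+Q^2)\,w\,d\sigma_0\le12n^{-100}.
\]
On the other hand, $\int Q\,d\sigma_0=0$ and $\int Q^2d\sigma_0=1/(m(m+1))$. The function $Q\|x\|^2+Q^2$ is a combination of the $m^4$ functions above with coefficients of modulus at most $2$. Therefore
\[
\int(Q+Q^2)\,w\,d\sigma_0\ge\frac1{m(m+1)}-2\Delta\ge\frac1{3m^2},
\]
which is a contradiction.

The Hermitian matrices of trace one form an affine space of dimension $m^2-1$. Carath\'eodory's theorem and rescaling give $y_1,\dots,y_{m^2}\in Y(\A)$ with $\sum_iy_iy_i^H=\mt I$. The matrix with rows $y_i^T$ is a tight frame. Completing its columns to a unitary matrix gives $\mt U$.

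\medskip\noindent\emph{Proof of Theorem \ref{main}(ii).}
Since $\bP_0[\A]$ is Gaussian, we may assume $\bP_0=\mt I$. Put $b=n^{-\eta/16}$, and let $z_i(x)$ be the component of $x$ orthogonal to the coordinate vector $e_i$. The cap $\{\|z_i(x)\|\le b\}$ has $\sigma_0$-measure $b^{2(m-1)}$. So Proposition \ref{equi} applies to the uniform probability measure $\sigma_i$ on this cap. By symmetry,
\[
\int z_iz_i^H\,d\sigma_i\preceq\frac{b^2}{m-1}\,\mt I .
\]
For each $i$, apply the proposition to $h=1$ and to the entries of $z_iz_i^H/b^2$. With probability at least $1-n^{-c}$, the sum of all $m(m^2+1)$ errors is at most $1/(2m)$. Fix such an $\A$. The probability measures $\sigma_i'$ proportional to $w\sigma_i$ then satisfy
\[
\int z_iz_i^H\,d\sigma_i'\preceq\frac{5b^2}{m}\,\mt I .
\]

Draw $x^{(i)}$ from $\sigma_i'$ independently, and put $\mt X_i=z_i(x^{(i)})z_i(x^{(i)})^H$. For independent positive semidefinite $m\times m$ matrices of norm at most $b^2$, the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tr} gives
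\[
\E\,\Big\|\sum_i\mt X_i\Big\|\le(e-1)\Big\|\sum_i\E\,\mt X_i\Big\|+b^2\log m\le b^2(9+\log m).
\]
Choose an outcome that satisfies this bound and has $w(x^{(i)})>0$ for all $i$. Multiply each $x^{(i)}$ by a phase so that its $i$-th coordinate lies in $[1-b^2,1]$. This changes neither $\mt X_i$ nor the distance from $x^{(i)}$ to $Y(\A)$. Pick $\phi_i\in Y(\A)$ within distance $n^{-100}$ of $x^{(i)}$. The matrix $\bP$ with rows $\phi_i^T$ satisfies
\[
\|\bP-\mt I\|\le b^2+b\sqrt{9+\log m}+\sqrt m\,n^{-100}\le n^{-\eta/20}.
\]
The two failure probabilities add up to at most $11n^{-c}$. Decreasing $c$ completes the proof. \qed

\end{document}
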